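# The Optimal Episode Complexity of Mean-Variance Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-variance policy gradient algorithm of Liu et al. [2018] finds an $\varepsilon$-stationary policy in $O(\varepsilon^{-4})$ episodes. Variance-reduced policy gradient methods reach $O(\varepsilon^{-3})$, but they need a Lipschitz condition on the score of the policy, and their optimality is known only in oracle models that hide the trajectories. We determine the episode complexity of the problem without either restriction. If the objective is smooth and the score has a bounded moment of order $p\ge2$, a multilevel importance sampling algorithm finds an $\varepsilon$-stationary policy in $\tilde O(d\,\varepsilon^{-\kappa_p})$ episodes, where $d$ is the number of parameters and
$$\kappa_p=\max\Big\{3,\ \frac{2p}{p-1}\Big\}.$$
The guarantee holds for the last iterate with high probability, and it depends only logarithmically on the smoothness constant. For every $p\geq2$, we prove that no algorithm has a smaller exponent, even if it knows the policy class and observes whole trajectories. The exponent $3$ remains optimal for policies with bounded and Lipschitz scores.

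## 1 Introduction

A policy with a high expected return may be unacceptable if the return fluctuates widely. A classical remedy is to penalize the variance of the return [Sobel, 1982; Tamar et al., 2012]. Liu et al. [2018] gave a finite-sample guarantee for this objective: after $N$ episodes, a random iterate of their Mean-Variance Policy Gradient (MVP) algorithm has expected squared gradient norm $O(N^{-1/2})$. Later analyses of mean-variance objectives [Vijayan and Prashanth, 2023; Sangadi et al., 2024] treat other estimators without improving this rate. For risk-neutral objectives, variance reduction gives $O(N^{-2/3})$ when the score is Lipschitz in the parameters, at least in mean square [Paczolay et al., 2026]. To our knowledge, it has been open whether such a condition is needed, and whether an algorithm that sees the trajectories can be faster.

We answer both questions. **1)** We give an algorithm with rate $\tilde O((d/N)^{2/\kappa_p})$. It improves the exponent of MVP for every $p>2$ and attains the exponent $2/3$ under a third moment. It needs no continuity of the score and no bound on importance weights. **2)** We prove matching lower bounds in the ordinary interaction model, for every $p\ge2$. They show that a third moment is the exact threshold for the fast rate. If the output must also be as good as the initial policy, as ours is, the bounds also match in the dimension, the initial gap and the risk parameter, up to logarithms. **3)** We show that the exponent of variance-reduced policy gradient is optimal under its standard assumptions. Paczolay et al. [2026] proved this in a black-box model and noted that their proof does not cover Markov decision processes (MDPs) with observed trajectories.

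Section 2 reviews the setting and earlier work. Section 3 derives the algorithm, and Section 4 states the upper and lower bounds. Complete proofs are in the appendices.

## 2 Backgrounds

This section fixes notation, describes the closest results, and states the one external theorem we use.

### 2.1 Mean-Variance Reinforcement Learning

A policy $\pi_\theta$, $\theta\in\mathbb R^d$, generates an almost surely finite episode $\xi$ with density $q_\theta(\xi)$ and return $R$. Write $J(\theta)=\mathbb E_\theta R$ and $M(\theta)=\mathbb E_\theta R^2$. For $\lambda\ge0$, the objective is
$$J_\lambda=J-\lambda(M-J^2).$$
The case $\lambda=0$ is risk-neutral policy search. A point is *$\varepsilon$-stationary* if $\|\nabla J_\lambda\|\le\varepsilon$. Unmarked norms are Euclidean or operator norms.

The *score* is $\omega_\theta=\nabla\log q_\theta=\sum_k\nabla\log\pi_\theta(a_k|s_k)$, set to zero where $q_\theta=0$. Scores and ratios $q_\theta/q_{\theta'}$ can be computed without the transition kernel. We use the following regularity conditions throughout: $q_\theta(\xi)$ is locally Lipschitz in $\theta$; at each $\theta$ it is differentiable for almost every $\xi$; and $\nabla J=\mathbb E_\theta[R\omega_\theta]$, $\nabla M=\mathbb E_\theta[R^2\omega_\theta]$.

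For $\lambda>0$, MVP applies block coordinate ascent to
$$\hat f_\lambda(\theta,y)=2y\Big(J(\theta)+\frac1{2\lambda}\Big)-y^2-M(\theta).$$
The gradients of the two objectives are related by
$$\nabla J_\lambda=(1+2\lambda J)\nabla J-\lambda\nabla M=\lambda\big(\nabla_\theta\hat f_\lambda+(\nabla_y\hat f_\lambda)\nabla J\big).\tag{1}$$

### 2.2 Variance Reduction and Lower Bounds

The $O(\varepsilon^{-3})$ bound for policy gradient was obtained with Hessian estimates by Shen et al. [2019] and with importance weights of bounded variance by Xu et al. [2020]. Paczolay et al. [2026] need neither, but assume a mean-square Lipschitz score. Stronger global assumptions give $\tilde O(\varepsilon^{-2})$. Montenegro et al. [2026] assume a uniform bound on the $\chi^2$-divergence between policies and reuse trajectories through a covering argument, as we also do. Cesani et al. [2026] assume gradient domination and prove an $\Omega(\varepsilon^{-2})$ lower bound in that setting.

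Arjevani et al. [2023] proved $\Omega(\varepsilon^{-4})$ and $\Omega(\varepsilon^{-3})$ bounds for stochastic gradient oracles. The versions of Paczolay et al. [2026] hide states and actions and let the rewards depend on $\theta$. An actual trajectory is more informative, because it can be reweighted to evaluate other policies.

Our hard instances follow the hidden-path approach of Vavasis [1993] and Bubeck and Mikulincer [2020]. The closest construction is the zeroth-order lower bound of Zhang et al. [2026], which uses a clock coordinate and successive hidden directions in logarithmic dimension; see also Xia and Yuan [2026]. Periodic extension of a hard instance appears in Hollender and Zampetakis [2023]. The new difficulty here is that the function must be the value of a *known* policy class with bounded score moments.

### 2.3 Mean Estimation

**Lemma 1** [Lugosi and Mendelson, 2019; Hopkins, 2020]. *There are an absolute constant $C_0\ge1$ and a polynomial-time estimator $\mathrm{Mean}_D$ with the following property. Let $X\in\mathbb R^k$ satisfy $\mathbb E\langle U,X\rangle^2\le v$ for all unit $U$, and let $D\ge k$. Given $n\ge C_0^2D$ independent copies of $X$, the estimate is within $C_0\sqrt{vD/n}$ of $\mathbb EX$ with probability at least $1-e^{-D}$.*

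## 3 Algorithm Design

We first state the assumptions. We then split the gradient into parts that can be estimated from episodes of different ages, and use this splitting to define the algorithm.

### 3.1 Problem Formulation

Write $\|Y\|_{p,\theta}=(\mathbb E_\theta|Y|^p)^{1/p}$.

**Assumption 1 (Bounded Moments).** There are $p\ge2$ and $b,\sigma>0$ such that, for all $\theta$ and all unit vectors $u$,
$$\|R\|_{p,\theta}\le b,\qquad \|R^k\langle u,\omega_\theta\rangle\|_{p,\theta}\le b^k\sigma\quad(k=0,1,2).$$

**Assumption 2 (Smooth Objective).** The gradient $\nabla J_\lambda$ is $L$-Lipschitz, and the initial point satisfies $\sup J_\lambda-J_\lambda(\theta_1)\le\Delta$.

Returns and episode lengths may be unbounded. If $|R|\le b$, Assumption 1 only asks for a moment of the score. The case $p=2$ corresponds to the bounded-variance setting of MVP.

For example, take a fixed horizon, bounded rewards, and a Laplace policy whose mean is linear in bounded features. Its score is bounded. Moving $\theta$ by $h$ makes the score jump with probability of order $h$. Thus $\nabla q_\theta$ is Lipschitz in $L^1$ and both assumptions hold, although the score is not mean-square Lipschitz.

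We measure accuracy in the units
$$B=b+\lambda b^2,\qquad \alpha=\frac{\varepsilon}{B\sigma},$$
and assume $\alpha\le1$. By (1), it suffices to estimate the mean under $\pi_\theta$ of
$$Z_\theta=\Big(\frac Rb,\ \frac{R\,\omega_\theta}{b\sigma},\ \frac{R^2\omega_\theta}{b^2\sigma}\Big)\in\mathbb R^{2d+1}.$$

### 3.2 Multilevel Reformulation

Our starting point is that nearby policies rarely have a large likelihood ratio. This follows from the $L^p$ form of the classical comparison between Hellinger distance and Fisher information.

**Lemma 2.** *Under Assumption 1, $\mathbb P_\theta(q_\theta>2q_{\theta'})\le(2\sigma\|\theta-\theta'\|)^p$.*

Keep *anchors* $\vartheta_0,\dots,\vartheta_K$ with $\|\theta-\vartheta_j\|\le r_j:=2^{-j}/(4\sigma)$. Assign each episode to the first anchor at which its importance weight is at most $2$. That is, define
$$E_j=\{q_\theta>2q_{\vartheta_i}\text{ for all }i<j\},\qquad X_j=\frac{q_\theta}{q_{\vartheta_j}}\,\mathbf 1_{E_j\setminus E_{j+1}}\,Z_\theta .\tag{2}$$

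**Lemma 3.** *For every unit vector $U$,*
$$\mathbb E_{\vartheta_j}\langle U,X_j\rangle^2\le6\cdot2^{-j(p-2)},\qquad \Big\|\mathbb E_\theta Z_\theta-\sum_{j=0}^K\mathbb E_{\vartheta_j}X_j\Big\|\le\sqrt3\cdot 2^{-(K+1)(p-1)}.$$

Level $j$ must be resampled about $2^j$ times as often as level $0$, while its variance bound is smaller by the factor $2^{-j(p-2)}$. The product $2^{j(3-p)}$ explains the threshold $p=3$.

The estimator draws on multiple and truncated importance sampling [Veach and Guibas, 1995; Ionides, 2008], multilevel Monte Carlo [Giles, 2008], and nested reference points [Zhou et al., 2018]. It never subtracts the scores of two policies, so it needs no continuity of the score.

### 3.3 Multilevel Mean-Variance Policy Gradient

Fix a failure probability $\delta\in(0,1)$. Let $K\ge0$ be the smallest integer with $2^{(K+1)(p-1)}\ge80/\alpha$, and set
$$W=\sum_{j=0}^K2^{j(1-p/3)},\qquad \beta=\frac{\varepsilon}{4L},\qquad T_0=1+\frac{18L\Delta}{\varepsilon^2},$$
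$$D=(2d+1)\log\Big(3+\frac{40L}{\sigma\varepsilon}\Big)+\log\frac{(K+1)T_0}{\delta},\qquad n_j=\Big\lceil\frac{10^4C_0^2DW^2}{\alpha^2\,2^{jp/3}}\Big\rceil .$$

**Algorithm 1 (Multilevel MVP).** For $t=1,2,\dots$:

1. If $t=1$, let $j=0$. Otherwise let $j$ be the smallest level with $\|\theta_t-\vartheta_j\|>r_j$, and skip this step if there is none. For every $i\ge j$, set $\vartheta_i=\theta_t$ and replace batch $i$ by $n_i$ new episodes of $\pi_{\theta_t}$.
2. For each level $j$, evaluate $X_j$ with $\theta=\theta_t$ on batch $j$ and apply $\mathrm{Mean}_D$. Let $(\hat z_0,\hat z_1,\hat z_2)$ be the sum of these estimates.
3. Let $\hat J_t$ be $b\hat z_0$ clipped to $[-b,b]$, and let $\hat g_t=(1+2\lambda\hat J_t)b\sigma\hat z_1-\lambda b^2\sigma\hat z_2$.
4. If $\|\hat g_t\|\le3\varepsilon/4$, return $\theta_t$.
5. Let $s_t$ be a point of $\frac{\beta}{8\sqrt d}\mathbb Z^d$ nearest to $\beta\hat g_t/\|\hat g_t\|$. If $\sum_{i\le t}\|s_i\|>4\Delta/\varepsilon$, return $\theta_t$. Otherwise set $\theta_{t+1}=\theta_t+s_t$.

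In the block formulation of MVP, Step 3 uses $y_t=\hat J_t+1/(2\lambda)$, the estimated maximizer of the $y$-block.

## 4 Finite-Sample Analysis

We first bound the number of episodes used by Algorithm 1, and then show that this bound is optimal.

### 4.1 Finite-Sample Analysis of Algorithm 1

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every step of Algorithm 1 increases $J_\lambda$ and the output is $\varepsilon$-stationary. The number of episodes always satisfies*
$$N\le C\,DW^3\alpha^{-2}\Big(1+\frac{\sigma\Delta}{\varepsilon}\Big)$$
*for an absolute constant $C$. In particular, for $\Delta\ge\varepsilon/\sigma$,*
$$N\le C_p\,D\,\frac\Delta B\times\begin{cases}\alpha^{-2p/(p-1)},&2\le p<3,\\ \alpha^{-3}\log^3(2/\alpha),&p=3,\\ \alpha^{-3},&p>3.\end{cases}$$

The proof is in Appendix A.

**Remark 1.** Take $\lambda>0$ and $\delta=\alpha^2/2$. The proof also gives $|\hat J_t-J(\theta_t)|\le b\alpha/20$ on the success event, and clipping keeps $\nabla\hat f_\lambda(\theta_t,y_t)$ bounded otherwise. By (1), the last iterate satisfies
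$$\mathbb E\|\nabla\hat f_\lambda(\theta_t,y_t)\|^2=\tilde O\big((d/N)^{2/\kappa_p}\big),$$
where $N$ is the episode budget. Theorem 3 of Liu et al. [2018] bounds the same quantity at a random iterate by $O(N^{-1/2})$. Their bound has no explicit $d$ because it uses the total variance, which can be $d$ times the directional variance used here. When the two variances are comparable and $d$ is large relative to $1/\varepsilon$, their bound can be smaller.

### 4.2 Lower Bounds

A *learner* knows the policy class and all constants. It runs at most $N$ episodes at adaptively chosen parameters, observes all states, actions and rewards, and outputs any point of $\mathbb R^d$. It may be randomized, and its computation is unrestricted.

**Theorem 2.** *For every $p\ge2$ there are $c,C>0$ with the following property. Let $b,\sigma>0$, $\lambda\ge0$, $L\ge B\sigma^2$, $\alpha\le c$ and $d\ge C\log^2(1/\alpha)$. Consider a learner that succeeds with probability at least $1/2$ on every problem satisfying Assumptions 1 and 2.*

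*(a) If $C\varepsilon/\sigma\le\Delta\le B$, and success means returning an $\varepsilon$-stationary $\hat\theta$ with $J_\lambda(\hat\theta)\ge J_\lambda(\theta_1)$, then*
$$N\ge c\,\frac{d}{\log(1/\alpha)}\,\frac\Delta B\,\alpha^{-\kappa_p}.$$

*(b) If $\Delta=B$, and success means returning any $\varepsilon$-stationary point, then*
$$N\ge c\,\alpha^{-\kappa_p}/\log^2(1/\alpha).$$

Part (a) matches Theorem 1 up to logarithmic factors. Part (b) shows that $\kappa_p$ is also the optimal exponent for stationarity alone. In polylogarithmic dimension, total and directional variance differ only by logarithms. The case $p=2$ therefore shows that bounded variance and smoothness alone do not allow a better exponent than that of MVP.

*Proof Sketch.* The full proof is in Appendices B and C. It has three steps.

**(I).** We construct a function whose stationary points lie at the end of a ridge. Following the ridge requires a sequence of hidden vectors, called keys.

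**(II).** We realize this function as the value of a known policy class. Under a $p$-th moment bound, an action that is switched on over a distance $r$ can reach probability only about $r^p$. A narrow ridge thus has very limited height. We overcome this with keys of many widths, repeatedly passing the accumulated height from narrow keys to wider ones.

**(III).** We show that most of the narrow keys must be learned in order, each from a weak signal. ∎

The same instances apply under the standard assumptions of variance-reduced policy gradient.

**Corollary 1.** *Fix $\kappa<3$ and $\lambda\ge0$. For all small $\varepsilon$, there is a policy class of dimension $O(\log^2(1/\varepsilon))$ with $\|\nabla\log\pi_\theta(a|s)\|\le1$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le1$ everywhere, for which the following holds. A learner that finds an $\varepsilon$-stationary point with probability at least $1/2$ in every MDP with $|R|\le1$ needs $N\ge\varepsilon^{-\kappa}$. This remains true if it may collect data with arbitrary policies.*

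## 5 Conclusion

The number of episodes needed for mean-variance policy search is governed by the moments of the score. The optimal exponent decreases from $4$ at two moments to $3$ at three moments, and bounded Lipschitz scores do not lower it further. Three questions remain. First, the logarithmic gaps should be closed. Second, it is unknown whether the factor $d$ can be removed when moments of $\|\omega_\theta\|$ are bounded. Third, our results are theoretical, and the practical value of the estimator has not been tested.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Bubeck and Mikulincer (2020). How to trap a gradient flow. *COLT*.
- Cesani, Papini and Restelli (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
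- Hollender and Zampetakis (2023). The computational complexity of finding stationary points in non-convex optimization. *COLT*.
- Hopkins (2020). Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*
- Ionides (2008). Truncated importance sampling. *J. Comput. Graph. Statist.*
- Liu, Xie, Xu, Ghavamzadeh, Chow, Lyu and Yoon (2018). A block coordinate ascent algorithm for mean-variance optimization. arXiv:1809.02292.
- Lugosi and Mendelson (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*
- Montenegro, Mansutti, Mussi, Papini and Metelli (2026). Reusing trajectories in policy gradients enables fast convergence. *ICML*; arXiv:2506.06178.
- Paczolay, Papini, Metelli, Harmati and Restelli (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
- Rahimi and Recht (2007). Random features for large-scale kernel machines. *NIPS*.
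- Sangadi, Prashanth and Jagannathan (2024). A finite-sample analysis of an actor-critic algorithm for mean-variance optimization in a discounted MDP. arXiv:2406.07892.
- Shen, Ribeiro, Hassani, Qian and Mi (2019). Hessian aided policy gradient. *ICML*.
- Sobel (1982). The variance of discounted Markov decision processes. *J. Appl. Probab.*
- Tamar, Di Castro and Mannor (2012). Policy gradients with variance related risk criteria. *ICML*.
- Vavasis (1993). Black-box complexity of local minimization. *SIAM J. Optim.*
- Veach and Guibas (1995). Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*.
- Vijayan and Prashanth (2023). A policy gradient approach for optimization of smooth risk measures. *UAI*; arXiv:2202.11046.
- Xia and Yuan (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- Xu, Gao and Gu (2020). Sample efficient policy gradient methods with recursive variance reduction. *ICLR*.
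- Zhang, Wu, Zhang, Li, Zheng, Fang, Li and Lin (2026). Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
- Zhou, Xu and Gu (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

# Appendix

## A Theoretical Analysis of Algorithm 1

### A.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\theta(s)=\theta'+s(\theta-\theta')$. For $\iota>0$, the function $s\mapsto(q_{\theta(s)}(\xi)+\iota)^{1/p}$ is absolutely continuous. By Fubini's theorem, for almost every $(s,\xi)$ its derivative has absolute value at most $p^{-1}q_{\theta(s)}^{1/p}|\langle\theta-\theta',\omega_{\theta(s)}\rangle|$. This includes points with $q_{\theta(s)}=0$, where any gradient must vanish. Integrate in $s$, let $\iota\to0$, and apply Minkowski's inequality:
$$\Big(\int|q_\theta^{1/p}-q_{\theta'}^{1/p}|^p\,d\xi\Big)^{1/p}\le\frac{\sigma\|\theta-\theta'\|}{p}.$$
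Where $q_\theta>2q_{\theta'}$, the difference is at least $(1-2^{-1/p})q_\theta^{1/p}\ge q_\theta^{1/p}/(2p)$. The claim follows. ∎

*Proof of Lemma 3.* Lemma 2 with $\theta'=\vartheta_{j-1}$ gives $\mathbb P_\theta(E_j)\le2^{-jp}$ for $1\le j\le K+1$. This is trivial for $j=0$. Assumption 1 gives $\|\langle U,Z_\theta\rangle\|_{p,\theta}\le\sqrt3$. On $E_j\setminus E_{j+1}$ we have $q_\theta\le2q_{\vartheta_j}$, so Hölder's inequality yields
$$\mathbb E_{\vartheta_j}\langle U,X_j\rangle^2\le2\,\mathbb E_\theta[\langle U,Z_\theta\rangle^2\mathbf 1_{E_j}]\le6\,\mathbb P_\theta(E_j)^{1-2/p}.$$
Also $\mathbb E_{\vartheta_j}X_j=\mathbb E_\theta[Z_\theta\mathbf 1_{E_j\setminus E_{j+1}}]$. The bias is therefore $\mathbb E_\theta[Z_\theta\mathbf 1_{E_{K+1}}]$. By Hölder's inequality in each direction, its norm is at most $\sqrt3\,\mathbb P_\theta(E_{K+1})^{1-1/p}$. ∎

### A.2 Proof of Theorem 1

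**(I) Number of episodes.** Rounding changes a step by at most $\beta/16$, so $15\beta/16\le\|s_t\|\le17\beta/16$. The path has length at most $4\Delta/\varepsilon$, so there are at most $T_0$ iterations.

Level $i$ triggers Step 1 only after the path has advanced by more than $r_i$ since batch $i$ was drawn. Hence batch $j$ is drawn at most
$$1+\sum_{i\le j}\frac{4\Delta}{\varepsilon r_i}\le1+32\cdot2^j\frac{\sigma\Delta}{\varepsilon}$$
times. The choice of $K$ gives $2^{Kp/3}\le2^{K(p-1)}\le80/\alpha$. Thus $n_j\ge C_0^2D$, and the ceiling in $n_j$ costs at most a factor $2$. Multiplying by $n_j$ and summing over $j$ gives the first bound on $N$.

For the second bound, note that $\sigma\Delta/\varepsilon=\Delta/(B\alpha)$. The factor $W^3$ is $O_p(\alpha^{-(3-p)/(p-1)})$ for $p<3$, equals $(K+1)^3$ for $p=3$, and is $O_p(1)$ for $p>3$.

**(II) Accuracy of the estimates.** Condition on the history just before a batch of level $j$ is drawn. The anchors $\vartheta_0,\dots,\vartheta_j$ are then determined, and they stay fixed until this batch is discarded. These are the only anchors on which $X_j$ depends.

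The batch is used only at points $\theta\in\theta_1+\frac{\beta}{8\sqrt d}\mathbb Z^d$ with $\|\theta-\vartheta_i\|\le r_i$ for all $i\le j$. The lattice cubes centered at these points lie in a ball of radius $r_0+\beta/16$. The unit ball has volume at most $(5/\sqrt d)^d$, so there are at most $(3+40L/(\sigma\varepsilon))^d$ such points. At each one, Lemmas 1 and 3 bound the estimation error by
$$C_0\sqrt{\frac{6\cdot2^{-j(p-2)}D}{n_j}}\le\frac{\alpha}{40W}\,2^{j(1-p/3)},$$
except with probability $e^{-D}$.

There are at most $(K+1)T_0$ batches. By a union bound, all these estimates hold with probability at least $1-\delta$. On this event, the errors of the levels sum to at most $\alpha/40$, and the bias is at most $\alpha/40$. Thus $\|\hat z-\mathbb E_{\theta_t}Z_{\theta_t}\|\le\alpha/20$ at every iteration. Since $|J|\le b$ and $\|\nabla J\|\le b\sigma$,
$$\|\hat g_t-\nabla J_\lambda(\theta_t)\|\le\big[(1+2\lambda b)b+2\lambda b^2+\lambda b^2\big]\frac{\sigma\alpha}{20}\le\frac\varepsilon4 .$$

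**(III) Ascent.** On the same event, an output from Step 4 is $\varepsilon$-stationary. Whenever Step 5 is reached, smoothness gives
$$J_\lambda(\theta_t+s_t)-J_\lambda(\theta_t)\ge\varepsilon\beta\Big[\frac34\cdot\frac{15}{16}-\frac14\cdot\frac{17}{16}-\frac18\Big(\frac{17}{16}\Big)^2\Big]\ge\frac\varepsilon4\|s_t\|.$$
The total increase is at most $\Delta$, so $\sum_{i\le t}\|s_i\|\le4\Delta/\varepsilon$. The algorithm therefore returns in Step 4. ∎

## B Construction of the Hard Function

From here on, $c$ and $C$ denote positive constants that depend only on $p$. The auxiliary notation of Algorithm 1 is no longer in use.

### B.1 Auxiliary Functions

Let $S(x)=30\int_0^xu^2(1-u)^2du$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $S$ is $C^2$ and $\min(S,1-S)\le S'\le2$. Put
$$\psi(x)=\int_0^xS,\qquad g(x)=S(2-8x)^p.$$
The function $g$ is nonincreasing, equals $1$ for $x\le1/8$, and vanishes for $x\ge1/4$. Considering $S\le1/2$ and $S\ge1/2$ separately gives
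$$\min(g,1-g)\le C|g'|.\tag{3}$$

Let $w$ be uniform on the sphere of radius $\sqrt m/4$ in $\mathbb R^m$, and let $h(x)=\mathbb E\cos(xw_1)$. We have $\mathbb Ew_1^2=1/16$, $\mathbb Ew_1^4\le3/256$ and $\mathbb E|w_1|^p\le C$. The inequalities $\cos u\ge1-u^2/2$ and $u\sin u\ge u^2-u^4/6$ give
$$h(x)\ge\tfrac12,\qquad -h'(x)\ge x/32\qquad(0\le x\le4).\tag{4}$$
The function $y\mapsto h(\|y\|)=\mathbb E\cos\langle w,y\rangle$ and its first two derivatives are bounded by $1$.

Finally, Taylor's formula shows that every nonnegative $C^2$ function $f$ on a Euclidean space satisfies
$$\|\nabla f\|^2\le2f\,\sup\|\nabla^2f\|.\tag{5}$$
We also apply (5) to bounded functions, after adding a constant.

### B.2 Levels and Weights

Fix $n\ge2$. Define the sequences $\mathbf k^{(0)}=(0)$ and $\mathbf k^{(k)}=(k,\mathbf k^{(k-1)},k,\mathbf k^{(k-1)},k)$. Write $\mathbf k^{(n)}=(k_1,\dots,k_T)$, and call $k_j$ the *level* of $j$. Consecutive levels differ by exactly $1$. There are $2^n$ indices of level $0$, and $T<4\cdot2^n$.

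Set $k_{T+1}=n$ and $\ell_j=2^{k_j/2}$. Let $t_0=0$ and $t_i=t_{i-1}+\ell_i^{3/2}$. *Stage $i$* is the interval $[t_{i-1},t_i]$, and we put $S_i(t)=S((t-t_{i-1})/\ell_i^{3/2})$.

For $j\le T$, let $j^-$ be the last earlier index of strictly larger level, or $0$ if there is none. Let $j^+$ be the next index of the same level, or $T+1$ if there is none. The stages in one copy of $\mathbf k^{(k)}$ have total length $2^k(1+3\sum_{i=1}^k2^{-i/4})\le17\cdot2^k$. The indices $j^-+1,\dots,j$ lie in one copy of $\mathbf k^{(k_j)}$, so
$$t_j-t_{j^-}\le17\ell_j^2.\tag{6}$$

For $i\le T$, let $\mathcal S_i=\{i,i^-,(i^-)^-,\dots\}\setminus\{0\}$, and define
$$a_j^{(i)}(t)=\begin{cases}2(t-t_{i^-}),&j=i,\\ 2(t_j-t_{j^-}),&j\in\mathcal S_i\setminus\{i\},\\0,&\text{otherwise.}\end{cases}$$
Put $a_j^{(T+1)}=0$. The *weight* $a_j$ equals $a_j^{(1)}$ for $t\le t_1$, equals $(1-S_i)a_j^{(i-1)}+S_ia_j^{(i)}$ on stage $i$ for $2\le i\le T+1$, and vanishes afterwards.

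**Lemma 4.** *The weights are $C^2$ and have the following properties.*

1. *$\sum_ja_j=2t$ for $t\le t_T$. Only $a_1$ can be nonzero for $t\le t_1$, and only $a_T$ for $t\ge t_T$.*
2. *On stage $i$ at most three weights vary, and $a_j'\le0$ for $j\notin\{i-1,i\}$.*
3. *$|a_j'|\le C\ell_j^{1/2}$ and $|a_j''|\le C/\ell_j$. Also $0\le a_j\le40\ell_j^2$, except that $a_1=2t$ for $t<0$.*
4. *For $j\ge2$, $a_j$ vanishes outside $(t_{j-1},t_{j^+})$.*

*Proof.* The pieces join in a $C^2$ way because $S'$ and $S''$ vanish at $0$ and $1$. The first property follows by telescoping, together with $\mathcal S_1=\{1\}$ and $\mathcal S_T=\{T\}$.

If $k_i=k_{i-1}-1$, then $\mathcal S_i=\mathcal S_{i-1}\cup\{i\}$, and only $a_{i-1}$ and $a_i$ vary on stage $i$. If $k_i=k_{i-1}+1$, then $j=(i-1)^-$ has level $k_i$ and $i^-=j^-$. In that case $\mathcal S_i=(\mathcal S_{i-1}\setminus\{i-1,j\})\cup\{i\}$. The only further weight that varies is $a_j$, a positive multiple of $1-S_i$. This proves the second property.

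A weight that varies on stage $i$ thus has level within $1$ of $k_i$. By (6), its two affine pieces lie in $[0,40\ell_j^2]$ on that stage, and their slopes are $0$ or $2$. The bounds $|S_i'|\le C\ell_j^{-3/2}$ and $|S_i''|\le C\ell_j^{-3}$ give the third property. The fourth holds because $j\in\mathcal S_i$ implies $j\le i<j^+$. ∎

### B.3 The Ridge

By a volume argument, the unit ball of $\mathbb R^m$ contains a set $\mathcal C\ni0$ of $2^m$ points at mutual distance at least $1/2$. The *keys* are $v_2=0$ and unknown elements $v_3,\dots,v_T$ of $\mathcal C$.

The variable is $x=(t,z)\in\mathbb R^{d_0}$, where $d_0=1+2(n+1)m$. The vector $z$ consists of two *registers* $z_\rho\in\mathbb R^m$ for each level $k$, and for these we put $\ell_\rho=2^{k/2}$. The indices of each level use its two registers alternately. Let $\rho(j)$ be the register of $j$.

For $j\ge2$, define the *window* $I_j=(t_{j-2},t_{j^+})$. Distinct indices of equal level differ by at least $2$, so indices that share a register have disjoint windows. Put $G_1=1$ and, for $2\le j\le T$,
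$$y_j=z_{\rho(j)}/\ell_j,\qquad G_j=g(\|y_j-v_j\|),\qquad H_j=h(\|y_j-v_j\|),\qquad\chi_j=S_{j-1}-S_{j+1}.$$
Thus $G_j$ tests whether the register holds key $j$, and $H_j$ provides a slope toward that key. The function $\chi_j\ge0$ equals $1$ on stage $j$.

Write $i\sim j$ if $2\le i\le T$ and $|i-j|=1$, and write $i\vee j=\max(i,j)$. Define
$$F(x)=-t-\sum_\rho\psi(\|z_\rho\|-2\ell_\rho)+\sum_{j=1}^TG_j\Big(a_j(t)+\gamma\ell_j\sum_{i\sim j}\chi_{i\vee j}(t)H_i\Big).\tag{7}$$
For $j\ge2$, all terms involving $G_j$ or $H_j$ vanish when $t\notin I_j$.

Call the terms containing $\gamma$ *hints*. At most six hints are active at any $t$, and each has gradient norm at most $C\gamma$. Fix $\gamma\in(0,1]$, depending only on $p$, so that their sum has gradient norm at most $1/10$.

Let $V$ be the part of the last sum in (7) with $j\ge2$. Then $F-V$ does not depend on the unknown keys, and $F(0)=0$. For $P=C2^n$ with $C$ large enough,
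$$|V|\le P,\quad F-V\le P,\quad\|\nabla V\|,\|\nabla(F-V)\|\le C\sqrt P,\quad\|\nabla^2V\|,\|\nabla^2(F-V)\|\le C.\tag{8}$$
To see the Hessian bounds, note that the $z$-Hessian of $\sum_ja_jG_j$ is block diagonal, with blocks of norm at most $Ca_j/\ell_j^2\le C$. Its derivatives in $t$ involve at most three terms, which Lemma 4 controls. The hints have bounded Hessians, and the $\psi$-terms have a bounded block diagonal Hessian. The gradient bound follows from (5) for $V$, and directly from (7) for $F-V$.

**Lemma 5.** *There is $c_0\in(0,1/4)$, depending only on $p$, such that $\|\nabla F(x)\|\le c_0$ implies $G_T(x)>0$.*

*Proof.* For $t\le t_1$ we have $\partial_tF\ge9/10$. For $t\ge t_T$ and $G_T=0$ we have $\partial_tF\le-9/10$. It remains to rule out $\|\nabla F(x)\|\le c_0$ when $t$ lies in a stage $i$ with $2\le i\le T$. Suppose that this occurs.

Take any $j\ge2$ with $t\in I_j$, and let $\delta_j=\|y_j-v_j\|$. If $\delta_j>0$, differentiate $F$ in the unit direction that moves $z_{\rho(j)}$ toward $\ell_jv_j$. The term $a_jG_j$ contributes $a_j|g'(\delta_j)|/\ell_j\ge0$. The $\psi$-term contributes at least
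$$S(\|z_{\rho(j)}\|-2\ell_j)\,\frac{\|y_j\|-1}{\|y_j\|+1}\ge0.$$
If $\delta_j>4$, this is at least $1/2$, and the hints cannot reduce the total below $2/5$. Hence $\delta_j\le4$ for all such $j$.

By (4), every hint now also contributes a nonnegative amount to this directional derivative. Each contribution is therefore at most $c_0$. This gives
$$a_j|g'(\delta_j)|\le c_0\ell_j,\qquad\text{and}\qquad \gamma G_{j'}\delta_j\le64c_0\ \text{ if }\{j,j'\}=\{i-1,i\}.\tag{9}$$
Both inequalities are trivial when $\delta_j=0$.

Let $\hat G_j=\mathbf 1\{G_j\ge1/2\}$, and require $c_0\le\gamma/1024$. If $\{j,j'\}=\{i-1,i\}$, $j\ge2$ and $\hat G_{j'}=1$, then (9) gives $\delta_j\le1/8$, so $\hat G_j=1$. Since also $\hat G_1=1$, we conclude that $\hat G_{i-1}=\hat G_i$.

Next let $j\ge2$ and $a_j>0$. By (3) and (9),
$$|G_j-\hat G_j|\le\min\{1,Cc_0\ell_j/a_j\}\le\sqrt{Cc_0\ell_j/a_j}.$$
By (5) and Lemma 4, $|a_j'|\le\sqrt{Ca_j/\ell_j}$. Hence $|a_j'|\,|G_j-\hat G_j|\le C\sqrt{c_0}$. This also holds if $a_j=0$ or $j=1$. At most three weights vary, so for small $c_0$,
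$$\Big|\partial_tF-\Big(-1+\sum_ja_j'\hat G_j\Big)\Big|\le\frac1{10}+3C\sqrt{c_0}\le\frac12 .$$
If $\hat G_{i-1}=\hat G_i=0$, Lemma 4 gives $\sum_ja_j'\hat G_j\le0$. If both equal $1$, it gives $\sum_ja_j'\hat G_j\ge\sum_ja_j'=2$. In either case $|\partial_tF|\ge1/2$, a contradiction. ∎

### B.4 Making the Function Bounded

The value of a policy must be bounded, whereas $F$ is not. A *completion* of $F$ is a function on $\mathbb R^d$ of the form
$$\bar F=\Phi+\zeta\cdot(V\circ\Pi).$$
Here $\Phi:\mathbb R^d\to\mathbb R$, $\zeta:\mathbb R^d\to[-1,1]$ and $\Pi:\mathbb R^d\to\mathbb R^{d_0}$ are $C^2$ maps that do not depend on the keys and satisfy
$$\|\nabla^2\Phi\|,\ \|D\Pi\|,\ \|D^2\Pi\|\le C,\qquad\|\nabla\zeta\|,\ \|\nabla^2\zeta\|\le C/P.$$
By (8), every completion has $\|\nabla^2\bar F\|\le C$.

**Lemma 6.** *(a) For $d\ge d_0$, there is a completion with $|\Phi|\le2P$ and $\bar F(0)=0$ such that $\bar F(x)\ge0$ and $\|\nabla\bar F(x)\|\le c_0$ together imply $G_T(\Pi(x))>0$.*

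*(b) For $d=2d_0\le P$, there is a completion with $|\Phi|\le Cd^{3/2}P$ such that $\|\nabla\bar F(x)\|\le c_0$ alone implies $G_T(\Pi(x))>0$.*

*Proof.* (a) Let $\Pi$ be the projection onto the first $d_0$ coordinates, and let $\zeta=1$. Set $\Phi=\phi\circ(F-V)\circ\Pi$, where $\phi(y)=y+P\psi(-y/P-1)$. The function $\phi$ is the identity on $[-P,\infty)$, takes values in $[-3P/2,-P)$ elsewhere, and has $|\phi''|\le2/P$. The required bounds follow from (8). If $\bar F(x)\ge0$, then $\Phi(x)\ge-P$, so $\nabla\bar F(x)=\nabla(F\circ\Pi)(x)$. Lemma 5 applies.

(b) We take a periodic function and replace each of its critical points by a copy of $F$ or $-F$.

First consider $F$ far from the origin. Let $\mathcal B=[0,t_{T+1}]\times\prod_\rho\{\|z_\rho\|\le3\ell_\rho\}$. We may assume that $\mathcal B$ lies in the ball of radius $P$. For $u\in\mathbb R^{d_0}$, put $X=u-\mathrm{proj}_{\mathcal B}(u)$ and $\Lambda(u)=\sum_i\psi(|u_i|)$. We claim that, for $\|u\|\ge3P$,
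$$\langle\nabla F,X\rangle\le-\tfrac12\|X\|,\qquad\langle\nabla\Lambda,X\rangle\ge\tfrac12\|X\|,\qquad\langle u,X\rangle\ge0.\tag{10}$$
Indeed, $\partial_tF=1$ for $t<0$, and $\partial_tF=-1$ for $t>t_{T+1}$. In a register with $\|z_\rho\|>3\ell_\rho$, the radial derivative of $F$ is at most $-9/10$. This gives the first inequality. Each $X_i$ lies between $0$ and $u_i$. This gives the third inequality and $\langle\nabla\Lambda,X\rangle\ge\sum_i|X_i|-d$. The second follows because $\|X\|\ge2P\ge2d$.

By (7), we can choose $A=C\sqrt d\,P\ge3P$ such that $|F+\Lambda|\le A$ on $\{\|u\|\le6P\}$ for all keys. Let $Q=160A$. Let $\Upsilon$ be the even, $2Q$-periodic function with $\Upsilon(0)=0$ and $\Upsilon'(y)=-S(\min(y,Q-y))$ on $[0,Q]$. Put $\Phi_0(x)=\sum_{i=1}^d\Upsilon(x_i)$.

Consider the cube of side $Q$ centered at a point $o\in(Q\mathbb Z)^d$. Each coordinate of $o$ is a maximum or a minimum of $\Upsilon$. Since $d=2d_0$, we can choose a sign $s_o$ and $d_0$ coordinates at which $s_o\Upsilon$ has a maximum. Write $x-o=(u,u')$, with $u$ formed by these coordinates. In the cube, $s_o\Phi_0$ equals $-\Lambda(u)$ plus a function of $u'$. Define there
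$$\zeta_1=S\Big(2-\frac{\|u\|}{3P}\Big),\quad\zeta_2=S\Big(2-\frac{\|u'\|}{8A}\Big),\quad\zeta=s_o\zeta_1\zeta_2,\quad\Pi(x)=S\Big(2-\frac{\|x-o\|}{24A}\Big)u,$$
$$\Phi=\Phi_0+\zeta\cdot(F-V+\Lambda+A)(u).$$
Both $\zeta$ and $\Pi$ vanish near the boundary of the cube, and $\Pi(x)=u$ on the support of $\zeta$. The bounds on $\Phi$, $\zeta$ and $\Pi$ follow from (8), $d\le P$ and the product rule. Moreover,
$$\bar F=\Phi_0+\zeta\cdot(F+\Lambda+A)(u).$$

If some coordinate of $u'$ has absolute value at least $1$, the corresponding partial derivative of $\bar F$ has absolute value at least $1-2A\cdot2/(8A)=1/2$. Otherwise $\zeta_2=1$, and up to a function of $u'$,
$$s_o\bar F=\zeta_1(F+A)-(1-\zeta_1)\Lambda .$$
If $\|u\|\ge3P$, then by (10) its derivative along $X\neq0$ is
$$\zeta_1\langle\nabla F,X\rangle-(1-\zeta_1)\langle\nabla\Lambda,X\rangle+(F+\Lambda+A)\langle\nabla\zeta_1,X\rangle\le-\tfrac12\|X\|.$$
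So $\|\nabla\bar F\|\le c_0$ forces $\|u\|<3P$. There $\nabla_u\bar F=s_o\nabla F(u)$ and $\Pi(x)=u$, and Lemma 5 applies. ∎

## C Proofs of the Lower Bounds

### C.1 Realization as a Policy Search Problem

**Lemma 7.** *There are $r_*,c_1\in(0,1/16)$, depending only on $p$, with the following property. Let $\bar F$ be a completion, and suppose that*
$$0<r\le r_*,\qquad 0<\eta\le r^p,\qquad\eta\,(P+\sup|\Phi|)\le c_1 .$$
*Then there is a $C^2$ policy class $(\pi_x)$, independent of the keys, whose score satisfies $\|\langle e,\omega_x\rangle\|_{p,x}\le Cr$ for all unit $e$. For each choice of keys, there is an MDP with returns $\pm1$ in which $\pi_x$ has mean return $1/4+\eta\bar F(x)$.*

*Proof.* An episode contains one decision. The initial state is $(w,\varphi)$, with $w$ as in Section B.1 and $\varphi$ independent and uniform on $[0,2\pi)$. The action leads to one of two final states, with rewards $1$ and $-1$. The initial state supplies random Fourier features [Rahimi and Recht, 2007]:
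$$\mathbb E[\cos(\langle w,y\rangle+\varphi)\cos(\langle w,v\rangle+\varphi)]=\tfrac12h(\|y-v\|).\tag{11}$$

**Policy.** The *keyed actions* are the tuples $(j,v,i,s)$ with $2\le j\le T$, $v\in\mathcal C$, $s=\pm1$, and either $i=j$ or $i\sim j$. Let $\nu$ be $r^p$ divided by the number of keyed actions. Evaluate $t$ and $y_j$ at $\Pi(x)$, and put
$$\mu_j=r^p\ell_j^{-2}+80\eta\ell_j^2,\qquad\Gamma_{jv}=S\Big(1-\frac{\mathrm{dist}(t,I_j)}{\ell_j^{3/2}}\Big)\,S(2-8\|y_j-v\|),$$
$$f_{jj}=\frac{\zeta a_j}{80\ell_j^2},\qquad f_{ji}=\frac{\zeta\chi_{i\vee j}}2\cos(\langle w,y_i\rangle+\varphi)\quad(i\sim j).$$
All the $f_{ji}$ lie in $[-1/2,1/2]$. Define
$$\pi_x(j,v,i,s\mid w,\varphi)=\mu_j\Gamma_{jv}^p\,\frac{1+sf_{ji}}2+\nu.\tag{12}$$
For each $j$, at most one $v$ has $\Gamma_{jv}>0$. The windows of one register are disjoint and have length at least $\ell_j^{3/2}$, so at most eight indices of each level have some $\Gamma_{jv}>0$. The total probability $\pi_*$ of the keyed actions is therefore at most $C(r^p+\eta P)\le1/4$, if $r_*$ and $c_1$ are small. It does not depend on the state.

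Two further actions have deterministic rewards $\pm1$ and probabilities
$$\frac{1-\pi_*}2\pm\Big(\frac18+\frac{\eta\Phi}2\Big).$$
Both probabilities are at least $1/8$.

**Rewards.** Call a keyed action *correct* if $v=v_j$. An incorrect action has mean reward $0$. A correct action has mean reward
$$s\,\frac{80\eta\ell_j^2}{\mu_j}\quad(i=j),\qquad s\,\frac{4\gamma\eta\ell_j}{\mu_j}\cos(\langle w,v_i\rangle+\varphi)\quad(i\sim j).\tag{13}$$
These numbers lie in $[-1,1]$. When we sum over $s$, the contribution of $\nu$ cancels. Also $\Gamma_{jv_j}^p=G_j$ for $t\in I_j$. By (11), the keyed actions contribute exactly $\eta\zeta\cdot(V\circ\Pi)$ to the mean return. The other two actions contribute $1/4+\eta\Phi$.

**Score.** Let $\partial$ denote the derivative in a unit direction $e$. Put $u=D\Pi(x)e$, so that $\|u\|\le C$. By Lemma 4,
$$|\partial\Gamma_{jv}|+|\partial f_{ji}|\le C\Big(\ell_j^{-3/2}+\frac{\|u_{\rho(j)}\|+|\langle w,u_{\rho(i)}\rangle|}{\ell_j}\Big).$$
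The probability $\pi$ in (12) is at least $\mu_j\Gamma_{jv}^p/4$. Hence
$$\frac{|\partial\pi|^p}{\pi^{p-1}}\le C\mu_j\big(|\partial\Gamma_{jv}|+|\partial f_{ji}|\big)^p\,\mathbf 1\{\Gamma_{jv}>0\}.$$
Using $\mu_j\le81r^p\ell_j^2$ and $p\ge2$, we obtain
$$\mathbb E_{w,\varphi}\sum_{\text{keyed}}\frac{|\partial\pi|^p}{\pi^{p-1}}\le Cr^p\Big(\sum_{k\ge0}2^{k(1-3p/4)}+\sum_\rho\|u_\rho\|^p\Big)\le Cr^p.$$
Hölder's inequality then gives $|\partial\pi_*|\le Cr$. By (5) and $\sup|\Phi|\le1/\eta$, we have $\eta\|\nabla\Phi\|\le C\sqrt\eta\le Cr$. So the other two actions have scores of norm at most $Cr$. ∎

### C.2 The Cost of Finding the Last Key

**Lemma 8.** *In the problem of Lemma 7, draw $v_3,\dots,v_T$ independently and uniformly from $\mathcal C$. Suppose that $m\ge C$ and $r^p/\eta^3\le2^{m/4}$. Let $N_0=\lfloor c_2mr^p/\eta^2\rfloor$ for a small enough constant $c_2$. A learner that uses $N<2^{n-1}N_0$ episodes outputs a point with $G_T(\Pi(x))>0$ with probability at most $1/4$.*

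*Proof.* We may assume that the learner uses exactly $N$ episodes. Append a round $N+1$, without reward, in which it plays $(T,\hat v,T,1)$. Here $\hat v$ is a point of $\mathcal C$ nearest to the value of $y_T$ at its output. If $G_T>0$ at the output, this action is correct.

Let $U_j$ be the first round with a correct action whose first index is at least $j$, or $\infty$ if there is none. Then $U_2\le\dots\le U_T$, and it suffices to bound $\mathbb P(U_T\le N+1)$.

Fix an index $j$ of level $0$. Then $j\ge3$, and $j-1$ has level $1$. Let
$$\mathcal A_j=\{U_j\le\min(N+1,\ U_{j-1}+N_0)\}.$$
Define a reference experiment $\mathbb Q$ with the same keys, policy and learner. In it, all keyed actions with first index at least $j$, and all actions $(j-1,\cdot,j,\cdot)$, have mean reward $0$. The other rewards are unchanged. By (13), the observations under $\mathbb Q$ are independent of $v_j,\dots,v_T$. Since $2^n\eta\le1$, we have $N+1\le mr^p/\eta^3\le2^{m/2}$. Therefore
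$$\mathbb Q(\mathcal A_j)\le(N+1)2^{-m}\le2^{-m/2}.$$

Compare the joint laws of the keys and the history under $\mathbb P$ and $\mathbb Q$. Stop the history in round $\min(U_j,U_{j-1}+N_0,N+1)$, after the action and before the reward. The keys and the stopped history determine $\mathcal A_j$.

Before the stop, the two reward laws differ only at the actions $(j-1,v_{j-1},j,\pm1)$. These can occur only in rounds $U_{j-1},\dots,U_{j-1}+N_0-1$. By (12), their conditional probability in any round is at most $Cr^p$. Counting round $U_{j-1}$ separately, their expected number is at most $1+Cr^pN_0$. By (13), their mean rewards are at most $C\eta/r^p$ in absolute value.

A random sign with mean $a$ has relative entropy at most $a^2$ with respect to a fair sign. The chain rule, applied conditionally on the keys, bounds the relative entropy of the stopped laws by
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le(1+Cr^pN_0)(C\eta/r^p)^2\le C+Cc_2m.$$
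Data processing gives $\mathbb P(\mathcal A_j)\log(1/\mathbb Q(\mathcal A_j))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. For small $c_2$ and large $m$, it follows that $\mathbb P(\mathcal A_j)\le1/8$.

If $U_T\le N+1$, the gaps $U_j-U_{j-1}$ sum to at most $2^{n-1}N_0$. At least half of the $2^n$ events $\mathcal A_j$ must then occur. By Markov's inequality, this has probability at most $1/4$. ∎

### C.3 Proof of Theorem 2

Take the problem of Lemma 7 and multiply the rewards by $b$. Set $\theta=(\sigma_0r/\sigma)x$ and $\theta_1=0$, where $\sigma_0$ is a large constant depending only on $p$. Since $|R|=b$, Assumption 1 holds.

With $\tilde J=1/4+\eta\bar F\in[1/8,3/8]$, we have
$$J_\lambda=b\tilde J+\lambda b^2(\tilde J^2-1).$$
The derivative of this expression in $\tilde J$ lies in $[B/4,B]$. The score bound gives $\|\nabla_\theta\tilde J\|\le C\sigma/\sigma_0$, and $\eta\le r^2$ gives $\|\nabla_\theta^2\tilde J\|\le C\sigma^2/\sigma_0^2$. For large $\sigma_0$, the gradient $\nabla J_\lambda$ is therefore $B\sigma^2$-Lipschitz.

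Choose
$$\bar\alpha=\frac{4\sigma_0}{c_0}\alpha,\qquad r=\begin{cases}\bar\alpha^{1/(p-1)},&p<3,\\ r_*,&p\ge3,\end{cases}\qquad\eta=\bar\alpha r.$$
Then $\|\nabla J_\lambda\|\ge\varepsilon\|\nabla\bar F\|/c_0$, so every $\varepsilon$-stationary point has $\|\nabla\bar F\|\le c_0$. For small $\alpha$,
$$r\le r_*,\qquad\bar\alpha^2\le\eta\le r^p,\qquad c\,\alpha^{-\kappa_p}\le\frac{r^p}{\eta^3}\le\bar\alpha^{-4}.$$
The hypotheses of Lemma 8 on $m$ hold once $m\ge16\log_2(1/\bar\alpha)$. A learner that succeeds with probability at least $1/2$ for every choice of keys does so for random keys too. By Lemmas 6 and 8, it must use
$$N\ge2^{n-1}N_0\ge c\,m\,(\eta2^n)\,\alpha^{-\kappa_p}.\tag{14}$$
It remains to choose $n$ and $m$.

**(a)** Use Lemma 6(a). Let $n$ be the largest integer with $\eta2^n\le c_3\Delta/B$. For small $c_3$, Lemma 7 applies, and the initial gap is at most $3B\eta P\le\Delta$. The condition $\Delta\ge C\varepsilon/\sigma$ gives $n\ge2$, and $\eta\ge\bar\alpha^2$ gives $n\le2\log_2(1/\bar\alpha)$.

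Let $m=\lfloor(d-1)/(2n+2)\rfloor$. The assumption on $d$ ensures that $m\ge16\log_2(1/\bar\alpha)$ and $m\ge cd/\log(1/\alpha)$. The requirement $J_\lambda(\hat\theta)\ge J_\lambda(0)$ is equivalent to $\bar F\ge0$ at the output. So (14) gives the claim.

**(b)** Use Lemma 6(b). Let $m=\lceil16\log_2(1/\bar\alpha)\rceil$, and let $n$ be the largest integer with $\eta2^n\le c_3/\log^3(1/\bar\alpha)$. For small $\alpha$ we have $n\ge2$ and $2d_0\le C\log^2(1/\bar\alpha)\le P$. Hence $\sup|\Phi|\le C2^n\log^3(1/\bar\alpha)$, and Lemma 7 applies for small $c_3$. The initial gap is at most $B/4$. Add unused coordinates to reach dimension $d$, and apply (14). ∎

### C.4 Proof of Corollary 1

Fix $p\ge3$ with $3/(1+19/p)>\kappa$. Use the construction of part (b), with rewards $\pm1$ and with $\bar\alpha$ as a free small parameter. There are at most $6T2^m\le C\bar\alpha^{-18}$ keyed actions, so $\nu\ge c\bar\alpha^{18}$.

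The first two derivatives of $\Gamma_{jv}$ are bounded by $C$. Those of $f_{ji}$ are bounded by $C\sqrt m$ and $Cm$, respectively. For $\mu,\Gamma\in[0,1]$ and $k=1,2$, the weighted arithmetic-geometric mean inequality gives
$$\frac{\mu\Gamma^{p-k}}{\mu\Gamma^p/4+\nu}\le C\nu^{-k/p}.$$
It follows from (12) that
$$\|\nabla_x\log\pi_x\|\le C\sqrt m\,\nu^{-1/p},\qquad\|\nabla_x^2\log\pi_x\|\le Cm\,\nu^{-2/p}.$$
The same bounds hold for the other two actions, whose probabilities are at least $1/8$ and have bounded derivatives.

Set $\theta=\bar\alpha^{-19/p}x$. For small $\bar\alpha$, both derivatives with respect to $\theta$ then have norm at most $1$. Since $J>0$, we have $\|\nabla J_\lambda\|\ge\|\nabla J\|=r_*\bar\alpha^{1+19/p}\|\nabla\bar F\|$. Choose $\bar\alpha$ so that $\varepsilon=c_0r_*\bar\alpha^{1+19/p}$. Lemmas 6(b) and 8 give
$$N\ge c\,\bar\alpha^{-3}/\log^2(1/\bar\alpha)\ge\varepsilon^{-\kappa}$$
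for small $\varepsilon$.

Finally, Lemma 8 uses the form of the data-collecting policy only to bound an action probability by $Cr^p$. Here $r=r_*$ is a constant, so that bound holds for every policy. ∎
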